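# A Necessary and Sufficient Co-Design Condition for Constant-Gain Event-Triggered Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider event-triggered extremum seeking for static maps whose Hessian lies everywhere in a known polytope of positive definite matrices. A specification consists of a decay rate, a minimum inter-event time, and a contraction factor per transmission, with decay measured without overshoot in a quadratic norm common to the polytope. We prove that some constant gain and some triggering rule meet the specification on the average system if and only if a set of linear matrix inequalities is feasible. We then realize every feasible design in the dithered loop by means of a finite-window demodulator. With noise-free measurements, the input converges exponentially to the optimizer from every initial condition, with no residual error. The three design values are kept exactly on quadratic maps. On nonquadratic maps, the rate and the contraction factor suffer an arbitrarily small loss, under an explicit bound on the dither frequency. On a family of four-vertex polytopes, the optimal inter-event time exceeds that of every solution of the earlier co-design condition of Luo et al. by an unbounded factor.

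## I. INTRODUCTION

Extremum seeking (ES) locates the optimum of an unknown map by perturbing its input and correlating the perturbation with the measured output [10]. Multivariable designs are treated in [6], and [19] surveys the field. Classical schemes reach only a neighborhood of the optimizer, whereas vanishing perturbations can remove this bias [9], [22].

Event-triggered control saves communication by holding the control signal until a state-dependent test fails [20]. When the feedback gain and the test are chosen together, one speaks of co-design [2].

The two techniques were combined in [14], with Newton-based and discrete-time versions in [18] and [15]. These works design the event-triggering mechanism (ETM) on an average model and state local practical stability. Semi-global practical stability for strongly convex costs is proved in [1]. The recent small-gain analyses [16], [17] treat the non-averaged loop. Their conclusions are local and practical, and their guaranteed inter-event time shrinks as the dither frequency $\omega$ grows.

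The closest work is that of Luo, Coutinho, Rodrigues, Oliveira, and Krstic [11], who introduced co-design for ES on quadratic maps with polytopic Hessian uncertainty. They give a sufficient linear matrix inequality (LMI) for a prescribed decay rate. Their main theorem states convergence at that rate to an $\mathcal O(a+1/\omega)$ neighborhood of the optimizer, where $a$ is the dither amplitude, for small initial errors and sufficiently large $\omega$. They do not determine how much communication a given polytope requires, and they compare full and diagonal gains only numerically.

This paper strengthens both the condition and the conclusion of that theorem.

- Theorem 1 gives a co-design condition that is necessary as well as sufficient. It concerns overshoot-free specifications on the average system in a common quadratic norm. Necessity covers every constant gain, symmetric or not, and every triggering rule, even one that knows the Hessian.
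- Theorem 2 proves global exponential convergence of the noise-free dithered loop to the optimizer itself. The map need not be quadratic, provided that its Hessian stays in the polytope. The frequency bound is explicit, and the minimum inter-event time does not depend on $\omega$.
- Corollary 1 gives the optimal inter-event time and contraction factor for full and diagonal gains. Proposition 1 bounds the inter-event time that overshoot can buy, and Proposition 2 shows that the condition of [11] can be conservative by an unbounded factor.

We keep the integrator, the constant gain, and the zero-order hold of [11], but change the demodulator, the dither scaling, and the ETM. Some change is unavoidable, because the loop of [11] as written is not Zeno-free (Remark 3).

Several ingredients are borrowed. Our ETM combines Lyapunov sampling [21] with an exponentially decaying level [12] and a waiting time. Moving averages were used for ES in [8], and the vanishing amplitude follows [22]. The ratio $(\kappa-1)/(\kappa+1)$ is classical for steepest descent [5], and condition numbers are minimized through LMIs in [4], [13].

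*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_P=(x^\top Px)^{1/2}$ for $P\succ0$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. The largest and smallest singular values of $F\in\mathbb R^{n\times n}$ are $\sigma_1(F)$ and $\sigma_n(F)$.

## II. PROBLEM FORMULATION

### A. Static Map, Probing and Demodulation Signals

The measured output $y$, the input $\theta\in\mathbb R^n$, and the estimate $\hat\theta$ are related by

$$y(t)=Q(\theta(t)),\qquad \theta(t)=\hat\theta(t)+S(t),\qquad \frac{d\hat\theta}{dt}(t)=u(t).\tag{1}$$

**Assumption 1.** The map $Q$ is twice continuously differentiable, and $\nabla^2Q(\theta)\in\mathcal H=\mathrm{co}\{H_1,\dots,H_N\}$ for all $\theta\in\mathbb R^n$, where the matrices $H_i\succ0$ are known.

Such a map has a unique minimizer $\theta^*$, with value $Q^*$. For maximization, replace $y$ by $-y$. The setting of [11] is the special case

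$$Q(\theta)=Q^*+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),\qquad H\in\mathcal H.\tag{2}$$

Let $d(t)=[\sin(\ell_1\omega t),\dots,\sin(\ell_n\omega t)]^\top$ and $T=2\pi/\omega$. For a design matrix $X\succ0$ and a piecewise constant amplitude $a(t)>0$, the probing and demodulation signals are

$$S(t)=a(t)X^{-1/2}d(t),\qquad M(t)=\frac{2}{a(t)}X^{1/2}d(t).\tag{3}$$

**Assumption 2.** The numbers $\ell_1,\dots,\ell_n$ are distinct positive integers.

### B. Estimation Error and Gradient Estimate

Write $\tilde\theta=\hat\theta-\theta^*$ and $G(t)=\nabla Q(\hat\theta(t))$. Let $b$ be the convolution of three copies of $T^{-1}\mathbf 1_{[0,T]}$, and set

$$w(s)=\tfrac52\,b(s)-\tfrac32\,b(s-T).\tag{4}$$

This kernel is supported on $[0,4T]$ and satisfies $\int|w|\le4$. The gradient estimate is

$$\hat G(t)=\int_0^{4T}w(s)\,M(t-s)\,y(t-s)\,ds.\tag{5}$$

Thus $M(t)y(t)$ passes through three moving averages, and a linear extrapolation cancels their lag.

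### C. Event-Triggered Extremum Seeking Control

Transmissions occur at times $0=t_0<t_1<\cdots$, and

$$u(t)=K\hat G(t_k),\qquad t\in[t_k,t_{k+1}).\tag{6}$$

Fix a decay rate $\eta>0$, an inter-event time $\tau>0$, and a contraction factor $\rho\in(0,1)$, and define

$$\psi(s)=\min\{\rho,\,e^{-\eta s}\}.\tag{7}$$

The proposed design takes $P=X^{-1}$ and $K=-X^{-1}$. Given a tolerance $\varepsilon\ge0$, its ETM is

$$t_{k+1}=\min\big\{t\ge t_k+\tau:\ \|\hat G(t)\|_P\le(1+\varepsilon)\psi(t-t_k)\,r_k\big\}.\tag{8}$$

The level $r_k$ and the amplitude are given by

$$r_{k+1}=(1+\varepsilon)\psi(t_{k+1}-t_k)\,r_k,\qquad a(t)=\frac{4Tr_k}{\sqrt n}\quad\text{on }[t_k,t_{k+1}).\tag{9}$$

To fill the filter, choose any $\bar r>0$ and apply $u=0$ and $a=4T\bar r/\sqrt n$ on $[-4T,0)$. Then set $r_0=\max\{\|\hat G(0)\|_P,\bar r\}$. The actuator can reconstruct $a(t)$ from $r_0$ and the event times.

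### D. Average Closed-Loop System

For the map (2), replacing $\hat G$ by the true gradient gives the average system of [11], written here in the original time scale:

$$\frac{dG_{\rm av}}{dt}(t)=HK\,G_{\rm av}(t_k),\qquad t\in[t_k,t_{k+1}).\tag{10}$$

**Definition 1.** The triple $(\eta,\tau,\rho)$ is *attainable* if there are $K\in\mathbb R^{n\times n}$ and $P\succ0$ such that, for each $H\in\mathcal H$ and each $G_{\rm av}(0)$, some sequence $0=t_0<t_1<\cdots$ yields

$$\|G_{\rm av}(t)\|_P\le e^{-\eta t}\|G_{\rm av}(0)\|_P,\qquad t\ge0,\tag{11}$$

$$t_{k+1}-t_k\ge\tau,\qquad k\ge0,\tag{12}$$

$$\|G_{\rm av}(t_k)\|_P\le\rho^k\|G_{\rm av}(0)\|_P,\qquad k\ge0.\tag{13}$$

Here $K$ and $P$ are unrelated. The event times may depend on $H$ and on the initial state in any way, so static, dynamic, and periodic rules are all included. Inequality (11) is what the Lyapunov argument of [11, Lemma 1] certifies, and $\tau$ is what the optimization in [11] aims to enlarge. Inequality (13) limits the number of transmissions needed for a given accuracy.

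## III. CO-DESIGN CONDITION AND STABILITY ANALYSIS

We first characterize the attainable triples and then realize them in the dithered loop. The last two subsections optimize the design and compare it with [11].

### A. Co-Design Condition

For given $(\eta,\tau,\rho)$, consider the following LMIs in a matrix $X\succ0$ and scalars $\nu_1,\dots,\nu_N$:

$$X\preceq\nu_iH_i\preceq\frac{1+\rho}{1-\rho}X,\qquad \eta\nu_i\le1,\qquad \tau H_i\preceq\big(1+\psi(\tau)\big)X,\qquad i=1,\dots,N.\tag{14}$$

The first lemma shows that (14) provides a suitable holding time even if the curvature varies during the hold.

**Lemma 1.** Let (14) hold, and put $\mathcal A=\{X^{-1/2}HX^{-1/2}:H\in\mathcal H\}$. Every matrix in $\mathcal A$ lies between $\eta I$ and $(2/\tau)I$, and $\eta\tau<\ln4$. For every continuous $A:[0,\infty)\to\mathcal A$, there is $s^*\in[\tau,\max\{\tau,1/\eta\}]$ such that

$$\|I-sA(s)\|\le e^{-\eta s}\ \text{ on }[0,s^*],\qquad \|I-s^*A(s^*)\|\le\psi(s^*).\tag{15}$$

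**Proof.** By (14), each $\nu_i$ is positive. For a convex combination $H=\sum_i\alpha_iH_i$, put $\mu=\sum_i\alpha_i/\nu_i$. Then $\mu\ge\eta$ and $\mu X\preceq H\preceq\frac{1+\rho}{1-\rho}\mu X$. Hence the smallest and largest eigenvalues $m$ and $L$ of any matrix in $\mathcal A$ satisfy

$$m\ge\eta,\qquad (1-\rho)L\le(1+\rho)m,\qquad \tau L\le1+\psi(\tau)\le2.\tag{16}$$

In particular, $\eta\tau\le1+e^{-\eta\tau}$. This forces $\eta\tau<\ln4$, because $5/4<\ln4$.

Let $m(s)$ and $L(s)$ be the extreme eigenvalues of $A(s)$. They are continuous, and

$$\|I-sA(s)\|=\max\{1-sm(s),\ sL(s)-1\}.$$

Let $s^*$ be the smallest $s\ge\tau$ with $sm(s)\ge1-\rho$. Since $m\ge\eta$, it exists and is at most $\max\{\tau,1/\eta\}$.

The first term in the maximum is at most $1-\eta s\le e^{-\eta s}$ for all $s$, and it is at most $\rho$ at $s^*$. For $s\le\tau$, the second term is at most $\psi(\tau)\le\psi(s)$. For $\tau<s\le s^*$, minimality and continuity give $sm(s)\le1-\rho$, so (16) yields

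$$s\big(L(s)+m(s)\big)\le\frac{2sm(s)}{1-\rho}\le2.$$

On this interval the second term therefore does not exceed the first. This proves (15). ∎

**Theorem 1.** Let $H_1,\dots,H_N\succ0$, $\eta,\tau>0$, and $\rho\in(0,1)$.

1. The triple $(\eta,\tau,\rho)$ is attainable if and only if (14) is feasible. In that case it is attained with $K=-X^{-1}$ and $P=X^{-1}$.
2. It is attainable with a diagonal $K$ if and only if (14) has a solution with diagonal $X$. This equivalence persists if $P$ is allowed to depend on $H$.

**Proof.** *Sufficiency.* Put $g=X^{-1/2}G_{\rm av}$ and $A=X^{-1/2}HX^{-1/2}$. Then $\|g\|=\|G_{\rm av}\|_P$, and $g(t_k+s)=(I-sA)g(t_k)$ between events.

Apply (8)–(9) to $G_{\rm av}$, with $\varepsilon=0$ and $r_0=\|g(0)\|$. Suppose that $\|g(t_k)\|\le r_k$. By Lemma 1, the next event occurs no later than $t_k+s^*$, and until then $\|g(t)\|\le e^{-\eta(t-t_k)}r_k$. At that event $\|g(t_{k+1})\|\le r_{k+1}$, so the argument repeats. Since $r_k\le\min\{\rho^k,e^{-\eta t_k}\}r_0$, we obtain (11)–(13).

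*Necessity.* Let $K$ and $P$ be as in Definition 1. Fix a vertex $H_i$, and write

$$F=F_i=-P^{1/2}H_iKP^{-1/2},\qquad \sigma_1=\sigma_1(F),\qquad \sigma_n=\sigma_n(F).$$

The vector $x=P^{1/2}G_{\rm av}(0)$ is arbitrary, and $P^{1/2}G_{\rm av}(t)=x-tFx$ on $[0,t_1]$, where $t_1=t_1(x)\ge\tau$.

*Step 1: the size of the singular values.* Squaring (11) and comparing first-order terms at $t=0$ gives $x^\top Fx\ge\eta\|x\|^2$. In particular, $F$ and $K$ are invertible. At $t=\tau$, (11) gives $\tau\|Fx\|\le(1+e^{-\eta\tau})\|x\|$. With $k=1$, (13) gives $\tau\|Fx\|\le t_1\|Fx\|\le(1+\rho)\|x\|$. Thus

$$\sigma_n\ge\eta,\qquad \tau\sigma_1\le1+\psi(\tau).\tag{17}$$

*Step 2: their ratio.* We claim that

$$\sigma_1\le\frac{1+\rho}{1-\rho}\,\sigma_n.\tag{18}$$

This is trivial for $n=1$, so let $n\ge2$. By (13), the distance from $x$ to the line spanned by $Fx$ is at most $\rho\|x\|$. Since $x^\top Fx\ge0$, it follows that

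$$x^\top Fx\ge\sqrt{1-\rho^2}\,\|x\|\,\|Fx\|\qquad\text{for all }x.$$

We test this bound on the operator angle [7] with the singular-vector analogues of the extremal vectors of Kantorovich's inequality. Choose orthonormal pairs $p_1,p_n$ and $q_1,q_n$ with $Fp_j=\sigma_jq_j$, and set $x_\pm=\sqrt{\sigma_n}\,p_1\pm\sqrt{\sigma_1}\,p_n$. Then

$$\|x_\pm\|\,\|Fx_\pm\|=\sqrt{\sigma_1\sigma_n}\,(\sigma_1+\sigma_n),$$

$$\tfrac12\big(x_+^\top Fx_++x_-^\top Fx_-\big)=\sigma_1\sigma_n\,(p_1^\top q_1+p_n^\top q_n)\le2\sigma_1\sigma_n.$$

Hence $\sqrt{1-\rho^2}\le2\sqrt{\sigma_1\sigma_n}/(\sigma_1+\sigma_n)$. Equivalently, $(\sigma_1-\sigma_n)/(\sigma_1+\sigma_n)\le\rho$, which is (18).

*Step 3: one symmetric matrix for all vertices.* Put $\tilde H_i=P^{1/2}H_iP^{1/2}$ and $E=-P^{1/2}K^{-1}P^{1/2}$, so that $\tilde H_i=F_iE$. Since $\tilde H_i$ is symmetric, $\tilde H_i^2=E^\top F_i^\top F_iE$. Therefore

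$$\sigma_n(F_i)^2\,E^\top E\preceq\tilde H_i^2\preceq\sigma_1(F_i)^2\,E^\top E.$$

The square root is operator monotone, that is, $0\preceq U\preceq V$ implies $U^{1/2}\preceq V^{1/2}$ [3, Ch. V]. Consequently, the matrix $X=P^{-1/2}(E^\top E)^{1/2}P^{-1/2}\succ0$, which does not depend on $i$, satisfies

$$\sigma_n(F_i)\,X\preceq H_i\preceq\sigma_1(F_i)\,X,\qquad i=1,\dots,N.\tag{19}$$

With $\nu_i=1/\sigma_n(F_i)$, inequalities (17)–(19) give (14).

*Diagonal gains.* A diagonal $X$ gives a diagonal $K=-X^{-1}$. Conversely, let $K$ be diagonal. Steps 1 and 2 treat one vertex at a time, so they remain valid if $P$ depends on $H$. The matrix $F_i$ is similar to the symmetric matrix $-H_i^{1/2}KH_i^{1/2}$. Its eigenvalues are thus real, and they are positive by Step 1, so they lie in $[\sigma_n(F_i),\sigma_1(F_i)]$. Hence (19) holds with the diagonal matrix $X=-K^{-1}\succ0$, and (14) follows as before. ∎

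**Remark 1.** Definition 1 asks for guarantees that hold from the first event onward, as Lyapunov certificates do. Theorem 1 is not a lower bound on the long-run number of events. For instance, if $K\prec0$, a rule that knew $H$ could stop (10) within $n$ holds by using the reciprocal eigenvalues of $-HK$ as holding times, as in Richardson's iteration [23].

### B. Stability and Convergence Analysis

Throughout this subsection, $X$ solves (14) and $P=-K=X^{-1}$. We use the normalized variables

$$z=X^{1/2}\hat\theta,\qquad f(z)=Q(X^{-1/2}z),\qquad g=\nabla f(z)=X^{-1/2}G,\qquad \hat g=X^{-1/2}\hat G.$$

Then $\nabla^2f\in\mathcal A$ everywhere. The next lemma takes the place of an averaging theorem.

**Lemma 2.** Let Assumptions 1 and 2 hold, and let $u$ and $a>0$ be constant on $[t-4T,t)$. If $Q$ is quadratic, then $\hat G(t)=G(t)$. In general, if $\|u\|_X\le r$ and $a=4Tr/\sqrt n$, then

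$$\|\hat G(t)-G(t)\|_P\le\frac{64nT}{\tau}\,r.\tag{20}$$

**Proof.** The Laplace transform of $w$ is the entire function

$$W(p)=\Big(\frac{1-e^{-pT}}{pT}\Big)^3\,\frac{5-3e^{-pT}}{2}.$$

It satisfies $W(0)=1$ and $W'(0)=0$, and it has a triple zero at $\mathrm i\ell\omega$ for each integer $\ell\ne0$. Therefore

$$\int w(s)\,ds=1,\qquad\int s\,w(s)\,ds=0,\qquad\int s^jw(s)e^{\mathrm i\ell\omega s}\,ds=0\quad(j=0,1,2,\ \ell\ne0).\tag{21}$$

Put $v=X^{1/2}u$, $d=d(t-s)$, and $\xi=ad-sv$. By (1), (3), and (5),

$$\hat g(t)=\int_0^{4T}w(s)\,\frac2a\,d\,f\big(z(t)+\xi\big)\,ds.$$

For a symmetric matrix $B$, let $q(\xi)=f(z(t))+g(t)^\top\xi+\frac12\xi^\top B\xi$. Expanding around $-sv$ gives

$$\frac2a\,d\,q(\xi)=\frac2a\,d\,q(-sv)+2dd^\top\big(g(t)-sBv\big)+a\,d\,(d^\top Bd).$$

We integrate the three terms against $w$ using (21).

- The first is a polynomial in $s$ of degree at most two, multiplied by nonzero harmonics. It contributes zero.
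- By Assumption 2, $2dd^\top$ equals $I$ plus nonzero harmonics. The second term thus contributes $g(t)$.
- The third is an odd trigonometric polynomial in $t-s$, so it has no constant term. It contributes zero.

The integral therefore equals $g(t)$ when $f(z(t)+\xi)$ is replaced by $q(\xi)$, whatever $B$ is. For quadratic $Q$, the choice $B=\nabla^2f$ finishes the proof.

In general, take $B=I/\tau$. Lemma 1 gives $\|\nabla^2f-B\|\le1/\tau$, and $\|\xi\|\le a\sqrt n+4Tr=8Tr$. By Taylor's theorem, $|f(z(t)+\xi)-q(\xi)|\le32T^2r^2/\tau$. Multiplying this by $2\|d\|/a\le n/(2Tr)$ and by $\int|w|\le4$ gives (20). ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, let $X$ solve (14), and consider the loop (1), (3)–(9) with $P=-K=X^{-1}$. Define

$$c=\min\{\rho,1/4\},\qquad \eta_\varepsilon=\eta-\varepsilon/\tau,\qquad \rho_\varepsilon=(1+\varepsilon)\rho.$$

Suppose that one of the following holds:

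- (a) $Q$ is quadratic, $\varepsilon=0$, and $\omega\ge8\pi/\tau$.
- (b) $\varepsilon\in(0,1]$ satisfies $\eta_\varepsilon>0$ and $\rho_\varepsilon<1$, and $\omega\ge160\pi n/(\varepsilon c^2\tau)$.

Then, for every $\hat\theta(0)\in\mathbb R^n$ and every $\bar r>0$, the solution exists for all $t\ge0$ and is Zeno-free, with

$$\tau\le t_{k+1}-t_k\le\max\{\tau,1/\eta\}.\tag{22}$$

Moreover, for all $k\ge0$ and $t\in[t_k,t_{k+1})$,

$$\|G(t)\|_P\le(1+\varepsilon)\min\{e^{-\eta_\varepsilon t},\rho_\varepsilon^k\}\,r_0,\tag{23}$$

$$\|\theta(t)-\theta^*\|_X\le\frac8\eta\,e^{-\eta_\varepsilon t}\,r_0,\tag{24}$$

$$0\le y(t)-Q^*\le\frac{64}{\eta^2\tau}\,e^{-2\eta_\varepsilon t}\,r_0^2.\tag{25}$$

Here $r_0\le(2/\tau)\|\tilde\theta(0)\|_X+\bar r$. In case (a), $r_0=\max\{\|G(0)\|_P,\bar r\}$.

**Proof.** Let $\delta=0$ in case (a), and $\delta=64nT/\tau$ in case (b). In both cases $4T\le\tau$ and $\delta\le\frac45\varepsilon c^2$. Since $1+c\le5/4$,

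$$\delta+\delta/c\le\varepsilon c.\tag{26}$$

We show by induction that $t_k$ is well defined and that

$$\|\hat g(t_k)\|\le r_k,\qquad\|\hat g(t_k)-g(t_k)\|\le\delta r_k/c.\tag{27}$$

For $k=0$, Lemma 2 on $[-4T,0)$ gives $\|\hat g(0)-g(0)\|\le\delta\bar r$. Together with the definition of $r_0$, this proves (27). It also proves the statements about $r_0$, because $\delta\le1$ and $\|g(0)\|\le(2/\tau)\|\tilde\theta(0)\|_X$.

Assume (27) for some $k$, and consider the trajectory obtained by holding the current control and amplitude indefinitely. It coincides with the actual trajectory up to the next event. Along it, $z(t_k+s)=z(t_k)-s\hat g(t_k)$. Define

$$A(s)=\int_0^1\nabla^2f\big(z(t_k)-\lambda s\,\hat g(t_k)\big)\,d\lambda.$$

This function is continuous and takes values in the compact convex set $\mathcal A$. The fundamental theorem of calculus gives

$$g(t_k+s)=\big(I-sA(s)\big)\hat g(t_k)+g(t_k)-\hat g(t_k).\tag{28}$$

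Take $s^*$ from Lemma 1. Since $\eta s^*<\ln4$, we have $e^{-\eta s}\ge1/4$ and $\psi(s)\ge c$ on $[0,s^*]$.

For $s\ge\tau\ge4T$, the filter window lies inside the current hold. Also, $\|u\|_X=\|\hat g(t_k)\|\le r_k$. Lemma 2 therefore gives $\|\hat g(t_k+s)-g(t_k+s)\|\le\delta r_k$. Combining this with (15) and (26)–(28), we obtain

$$\|\hat g(t_k+s^*)\|\le\big(\psi(s^*)+\delta/c+\delta\big)r_k\le(1+\varepsilon)\psi(s^*)\,r_k.$$

The set in (8) thus contains $t_k+s^*$, and it is closed because $\hat g$ is continuous. Hence $t_{k+1}$ exists and lies in $[t_k+\tau,t_k+s^*]$.

By (8) and (9), $\|\hat g(t_{k+1})\|\le r_{k+1}$ and $r_{k+1}\ge cr_k$. The estimation error at $t_{k+1}$ is at most $\delta r_k\le\delta r_{k+1}/c$. This completes the induction and proves (22). In particular, $t_k\to\infty$.

For $t\in[t_k,t_{k+1})$, put $R(t)=e^{-\eta(t-t_k)}r_k$, so that $r_k\le4R(t)$. From (15) and (26)–(28),

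$$\|g(t)\|\le R(t)+\varepsilon c\,r_k\le(1+\varepsilon)R(t).$$

By (9), $r_k\le(1+\varepsilon)^k\min\{\rho^k,e^{-\eta t_k}\}r_0$. Since $k\le t/\tau$, we have $(1+\varepsilon)^k\le e^{\varepsilon t/\tau}$. Thus $R(t)\le\min\{e^{-\eta_\varepsilon t},\rho_\varepsilon^k\}r_0$, which proves (23).

Because $\nabla^2f\succeq\eta I$, we have $\|\tilde\theta(t)\|_X\le\|g(t)\|/\eta\le2R(t)/\eta$. The dither satisfies

$$\|S(t)\|_X\le4Tr_k\le4\tau R(t)\le6R(t)/\eta,$$

where the last step uses $\eta\tau<\ln4$. Adding the two bounds gives (24). Finally, $\nabla^2f\preceq(2/\tau)I$ implies $y-Q^*\le\|\theta-\theta^*\|_X^2/\tau$, and (25) follows. ∎

In case (a), the true gradient of the dithered loop satisfies (11)–(13) exactly whenever $\|G(0)\|_P\ge\bar r$. This includes triples on the boundary of the attainable set. Neither frequency bound depends on $Q^*$ or on the initial error. We have not optimized the constant in (b).

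**Remark 2.** On a quadratic map, Lemma 2 holds for any amplitude. A constant amplitude $a$, as in [11], therefore produces the same trajectory $\hat\theta$, and the only residual in $\|\theta-\theta^*\|_X$ is the dither, of size at most $a\sqrt n$. Exact convergence does rely on noise-free measurements. Noise bounded by $\Delta$ would add up to $2n\Delta/(Tr)$ to (20), so in practice the level $r_k$ should be kept above a floor.

### C. Optimization Problem

Two condition numbers of the polytope determine the extreme designs:

$$\kappa_\tau=\min\{\kappa:\ X\preceq H_i\preceq\kappa X\ \text{ for all } i,\text{ for some }X\succ0\},\tag{29}$$

$$\kappa_\rho=\min\{\kappa:\ X\preceq\nu_iH_i\preceq\kappa X\ \text{ for all } i,\text{ for some }X\succ0,\ \nu_i>0\}.\tag{30}$$

Both are generalized eigenvalue problems [4]. The minima exist by compactness, after normalizing $\nu_1=1$ in (30). Note that $\kappa_\rho$ does not change when the vertices are rescaled individually.

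**Corollary 1.** Fix $\eta>0$.

1. The triple $(\eta,\tau,\rho)$ is attainable for some $\rho$ if and only if $\tau\le\tau^*$, where $\tau^*$ is the unique positive root of
$$\kappa_\tau\,\eta\tau^*=1+e^{-\eta\tau^*}.$$
In particular, $2/(\kappa_\tau+1)\le\eta\tau^*\le2/\kappa_\tau$.
2. For $\rho\in(0,1)$, it is attainable for some $\tau$ if and only if $\rho\ge(\kappa_\rho-1)/(\kappa_\rho+1)$.

The same statements hold for diagonal gains, with $X$ diagonal in (29) and (30).

**Proof.** Condition (14) implies $\eta X\preceq H_i\preceq\tau^{-1}(1+e^{-\eta\tau})X$. Hence $\kappa_\tau\eta\tau\le1+e^{-\eta\tau}$, which means $\tau\le\tau^*$. Conversely, let $\tau\le\tau^*$ and let $X_0$ be optimal in (29). Then $X=X_0/\eta$, $\nu_i=1/\eta$, and $\rho=e^{-\eta\tau}$ satisfy (14), because $1-\rho\le\eta\tau$. The bounds on $\eta\tau^*$ follow from $1-x\le e^{-x}\le1$ for $x\ge0$.

For the second statement, (14) requires $\kappa_\rho\le(1+\rho)/(1-\rho)$. If this holds, multiply an optimal $(X,\nu_1,\dots,\nu_N)$ in (30) by a constant so that $\eta\nu_i\le1$, and then take $\tau$ small enough. All these constructions preserve diagonality. ∎

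Allowing a fixed overshoot in (11) improves the inter-event time by at most a factor that is independent of the polytope and of the dimension.

**Proposition 1.** In Definition 1, drop (13) and multiply the right-hand side of (11) by $C>1$. If the resulting requirements can be met, then

$$\tau\le\beta(C)\,\tau^*,\qquad\beta(C)=\inf_{s>\ln C}\frac{C^2s}{1-Ce^{-s}}.$$

Moreover, $1\le\beta(C)\le2C^2\ln(2C)$, and $\beta(C)\to1$ as $C\downarrow1$.

**Proof.** The lower bound on $\beta$ follows from $1-Ce^{-s}\le s$, and the upper bound from the choice $s=\ln(2C)$. For the limit, fix $s>0$, let $C\downarrow1$, and then let $s\downarrow0$.

Define $F=F_i$ as in the proof of Theorem 1. The decay bound at $t=\tau$ gives $\tau\sigma_1\le1+Ce^{-\eta\tau}\le C(1+e^{-\eta\tau})$.

Next, start $x(t)=P^{1/2}G_{\rm av}(t)$ at a unit vector $q$ with $\|F^\top q\|=\sigma_n$. Since $\dot x=-Fx(t_k)$ and $\|x(t_k)\|\le C$,

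$$1-C\sigma_nt\le q^\top x(t)\le Ce^{-\eta t},\qquad t\ge0.$$

Optimizing over $s=\eta t$ gives $\sigma_n\ge C\eta/\beta(C)$. In particular, $K$ is invertible and (19) holds. It follows that $\kappa_\tau\eta\tau\le\beta(C)(1+e^{-\eta\tau})$.

If $\tau\ge\tau^*$, the right-hand side is at most $\beta(C)\kappa_\tau\eta\tau^*$, which proves the claim. If $\tau<\tau^*$, the claim follows from $\beta(C)\ge1$. ∎

### D. Comparison with the Earlier Co-Design Condition

The ETM of [11] monitors a gradient signal $G$ and the error $e(t)=G(t_k)-G(t)$. It transmits as soon as $\Gamma(G,e)=\|G\|_{Q_G}^2-\|e\|_{Q_e}^2$ becomes negative. As shown in the proof of [11, Lemma 1], every solution of the LMI there gives $K$ and $P,Q_G,Q_e\succ0$ such that

$$2G^\top PHK(G+e)+2\eta\,G^\top PG+\Gamma(G,e)<0\quad\text{for all }H\in\mathcal H,\ (G,e)\ne0.\tag{31}$$

Taking $e=0$ shows that $K$ and every $H\in\mathcal H$ are nonsingular. If the true Hessian is positive definite, then by connectedness so is the whole polytope. Assumption 1 thus covers every minimization problem to which [11] applies.

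**Proposition 2.** Let $K$ and $P,Q_G,Q_e\succ0$ satisfy (31).

1. Every continuous signal $G$ monitored by this ETM satisfies $\|G(t)\|_{Q_e}\ge\frac12\|G(t_k)\|_{Q_e}$ on $[t_k,t_{k+1}]$. In particular, no such design achieves (13) with $\rho<1/2$.
2. Let $n=2$ and $\kappa>1$, and let the vertices be
$$H_1=\begin{bmatrix}\kappa&0\\0&1\end{bmatrix},\quad H_2=\begin{bmatrix}1&0\\0&\kappa\end{bmatrix},\quad H_{3,4}=\frac12\begin{bmatrix}\kappa+1&\pm(\kappa-1)\\\pm(\kappa-1)&\kappa+1\end{bmatrix}.$$
Suppose that the inter-event times of (10) under this ETM are at least $\tau>0$ for all $H\in\mathcal H$ and all initial states. Then
$$\eta\tau\le\frac{4\sqrt\kappa}{\kappa^2-1},\qquad\text{and hence}\qquad\frac{\tau^*}{\tau}\ge\frac{\kappa-1}{2\sqrt\kappa}.$$

**Proof.** Taking $e=-G$ in (31) gives $Q_G\prec Q_e$. Between events, $\|e\|_{Q_e}\le\|G\|_{Q_G}\le\|G\|_{Q_e}$, so $\|G(t_k)\|_{Q_e}\le2\|G(t)\|_{Q_e}$. Iterating gives $\|G(t_k)\|_{Q_e}\ge2^{-k}\|G(0)\|_{Q_e}$, which excludes $\rho<1/2$ by equivalence of norms.

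For the second statement, put $D=-K^{-\top}P$ and $D_j=D-\tau H_jP$ for $j=3,4$. Note that $\operatorname{tr}D_j\le\operatorname{tr}D$.

Given $v\in\mathbb R^2$, start (10) at $x=-K^{-1}v$ with Hessian $H_j$. At time $\tau$ the state is $G=x-\tau H_jv$, and $\Gamma(G,x-G)\ge0$. Inequality (31) holds at this pair for every vertex, including $H_1$ and $H_2$. Hence $G^\top PH_iv\ge0$, that is,

$$v^\top D_jH_iv\ge0\qquad\text{for all }v,\quad i=1,2,\quad j=3,4.$$

Write $D_j=\begin{bmatrix}p&q\\q'&p'\end{bmatrix}$. Nonnegativity of these two quadratic forms gives $p,p'\ge0$ and

$$\max\{|q+\kappa q'|,\ |\kappa q+q'|\}\le2\sqrt{\kappa pp'}\le\sqrt\kappa\,\operatorname{tr}D.$$

Therefore $(\kappa+1)|q+q'|\le2\sqrt\kappa\,\operatorname{tr}D$ for both $j=3$ and $j=4$. The two off-diagonal entries of $D_4-D_3=\tau(H_3-H_4)P$ add up to $\tau(\kappa-1)\operatorname{tr}P$. It follows that

$$\tau(\kappa^2-1)\operatorname{tr}P\le4\sqrt\kappa\,\operatorname{tr}D.\tag{32}$$

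Now let $v$ be a coordinate vector, and choose $i\in\{1,2\}$ with $H_iv=v$. With $G=x=-K^{-1}v$ and $e=0$, (31) gives $\eta\|x\|_P^2\le x^\top Pv$. By the Cauchy–Schwarz inequality, $\eta\|x\|_P\le\|v\|_P$, and so

$$\eta\,v^\top Dv=\eta\,x^\top Pv\le v^\top Pv.$$

Summing over the two coordinate vectors yields $\eta\operatorname{tr}D\le\operatorname{tr}P$. Together with (32), this proves the bound on $\eta\tau$. Finally, $X=I$ shows that $\kappa_\tau\le\kappa$, so Corollary 1 gives $\eta\tau^*\ge2/(\kappa+1)$. ∎

**Remark 3.** In [11], the ETM monitors the unfiltered signal $M(t)y(t)$, which vanishes at every multiple of the dither period. If this signal is nonzero at some event, the first part of Proposition 2 shows that finitely many events cannot carry the solution to the next such multiple. If it is zero at the event, as at $t_0=0$, then $e=-G$ and $\Gamma<0$ as soon as the signal leaves zero. The positive inter-event time stated in [11, Proposition 1] therefore fails for the non-averaged loop as written. The danger that zero crossings pose to relative triggers was pointed out in [16], [17].

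## IV. NUMERICAL RESULTS

The example of [11] can be solved in closed form. All values below are computed from formulas, without simulation. The vertices are $H_{1,2}=(1\mp\bar\sigma)H_0$, with

$$H_0=\begin{bmatrix}100&30\\30&20\end{bmatrix},\qquad\bar\sigma=0.6,\qquad\eta=1.$$

For full gains, a multiple of $H_0$ is optimal in both (29) and (30). This gives $\kappa_\rho=1$ and $\kappa_\tau=(1+\bar\sigma)/(1-\bar\sigma)=4$.

For diagonal gains, let $\gamma=30/\sqrt{2000}\approx0.671$. The ratio $\operatorname{tr}^2/\det$ of $X^{-1/2}H_0X^{-1/2}$ increases with its condition number. By the arithmetic–geometric mean inequality, this ratio is smallest when $X$ is a multiple of $\operatorname{diag}(100,20)$. Hence $\kappa_\rho=(1+\gamma)/(1-\gamma)\approx5.08$ and $\kappa_\tau=4\kappa_\rho\approx20.3$.

In both cases a single $X$ is optimal for the two problems, and (14) reduces to

$$\rho\ge\frac{\kappa_\rho-1}{\kappa_\rho+1},\qquad\kappa_\tau\,\eta\tau\le1+\psi(\tau).$$

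The design reported in [11] has $K\approx-4.375H_0^{-1}$ and relative threshold $\chi=\sqrt{1.8974/10.3763}\approx0.428$. In its average system, $HK=-\lambda I$ with $\lambda\in[1.75,7]$. Events are spaced by $\chi/((1+\chi)\lambda)$, and each hold multiplies the gradient by $1/(1+\chi)$. That design actually satisfies (11) with rate $1.75$, so the table also lists it with the gain reduced to give rate $1$.

| Design | $\tau$ | $\rho$ | Smallest $k$ with $\rho^k\le10^{-6}$ |
|---|---|---|---|
| [11], average system | 0.043 | 0.70 | 39 |
| [11], gain divided by 1.75 | 0.075 | 0.70 | 39 |
| Diagonal gain, smallest $\rho$ | 0.082 | 0.67 | 35 |
| Diagonal gain, largest $\tau$ | 0.094 | 0.91 | 147 |
| Full gain, largest $\tau$ | 0.415 | 0.66 | 34 |
| Full gain, $\rho=0.01$ | 0.2525 | 0.01 | 3 |

By Theorem 2(a), the last four rows are guarantees for the dithered loop when $\omega\ge8\pi/\tau$ and $\bar r\le\|G(0)\|_P$. For the last row, $\omega=100$ rad/s suffices.

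The advantage of full gains observed in [11] is therefore intrinsic to the specification. No diagonal gain attains $\tau\ge0.095$ or $\rho\le0.67$ under any triggering rule. With a full gain, every $\rho\in(0,1)$ is attainable for every $\bar\sigma<1$. Uncertainty in the scale of the Hessian shortens the guaranteed inter-event time, but it need not increase the number of transmissions required for a given accuracy.

## V. CONCLUSION

For constant gains and overshoot-free specifications in a common quadratic norm, the LMIs (14) describe exactly which decay rates, inter-event times, and contraction factors can be co-designed on a Hessian polytope. Nonsymmetric gains and more elaborate triggers do not enlarge this set. With noise-free measurements, a finite-window demodulator transfers each feasible design to the dithered loop, with global exponential convergence to the optimizer. The transfer is lossless on quadratic maps, and its loss can be made arbitrarily small on the other maps whose Hessian stays in the polytope.

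The corresponding limits under measurement noise or plant dynamics remain open, as does the case of nonsymmetric gains certified by Hessian-dependent norms.
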